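\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathsf{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Short Proofs for Federated Evaluation of Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the error bounds of Cormode and Markov for estimating ROC AUC from score histograms under ($i$) secure aggregation, ($ii$) distributed differential privacy and ($iii$) local differential privacy. The $O(1/B^2)$ bound for $B$ buckets follows by exchanging the two scores in a pair, and needs neither equal-depth buckets nor balanced classes. The private bounds follow from bilinearity. Under distributed privacy, we show that the original estimator misses its stated bound and that a second round of aggregation attains it. The companion bounds for precision, recall, accuracy and calibration take a few more lines.
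\end{abstract}

\section{Introduction}

A deployed classifier must often be evaluated on examples that stay with their owners. The area under the ROC curve (AUC) is awkward to compute in this setting, because it compares examples held by different clients. \citet{CM}, henceforth CM, reduce the task to aggregating a histogram of scores. Our theorem numbers for CM, and our comments on their proofs, refer to the arXiv version.

\para{The main result} that we reprove is their three-part AUC guarantee (CM, Theorems 5--7). With $M$ clients, $B$ buckets, privacy parameter $\epsilon$ and a hierarchy of height $h$, the stated errors are
\[
O\Big(\frac1{B^2}\Big),\qquad O\Big(\Big(\frac1\epsilon+\frac1B\Big)\frac1M\Big),\qquad O\Big(\frac{h}{\epsilon\sqrt M}\Big)
\]
under secure aggregation (Federated), distributed differential privacy (DistDP) and local differential privacy (LocalDP), respectively.

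\para{Our contributions} are as follows.
\begin{itemize}
\item For the first bound, CM rescale each bucket, enclose both densities in linear envelopes, integrate the product, and then use equal depth and class balance. We use one identity and one inequality, for the same estimator.
\item For the private bounds, CM add up the variances of $B^2$ products of noisy counts. This omits the covariances between products that share a factor. We instead split the error into two linear terms and one quadratic term. Under LocalDP, the triangle and Cauchy--Schwarz inequalities then finish the proof. A separate short argument removes the restriction on the number of buckets.
\item Under DistDP, the stated bound is false for CM's estimator (Proposition~\ref{prop:lower}). We obtain it by refining the buckets and adding one round, which cancels the two linear terms.
\end{itemize}
The only privacy results we quote are the Laplace mechanism and composition.

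The closest other work is by \citet{Bell} and \citet{Ghazi}. Both obtain one-round LocalDP error $O(h^{3/2}/\epsilon\sqrt M)$ for $h$-bit scores. \citet{Ghazi} use the same three-term split, together with factorization norms and dimension reduction. They also remove the factor in $h$ by a three-round protocol built on the projection mechanism, which allows larger domains than our two-round protocol. \citet{XC} bound the area between the true and estimated ROC curves to first order. \citet{XT} bound the bucketing error under an information budget, and \citet{SR} evaluate sampled pairs by multi-party computation.

Our ingredients are known. Antisymmetrizing a rank statistic is classical; see \citet{Li} for a recent use. The second round is the one-step correction for quadratic functionals \citep{BR}, and \citet{BRS} use two-step estimation of such functionals under LocalDP. Theorem~\ref{thm:ldp}($ii$) combines the tree decomposition of \citet{Bell} with the sign sketch of \citet{AGMS}. Shared random hashing was used for private collision statistics by \citet{Bravo}.

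\para{The paper outline.} Section~\ref{sec:prelims} fixes the model, Section~\ref{sec:auc} treats AUC, and Section~\ref{sec:other} treats the other metrics. Appendix~\ref{app:hist} constructs the buckets and Appendix~\ref{app:proofs} contains the proofs.

\section{Background, Notation and Assumptions}\label{sec:prelims}

\subsection{Scores and AUC}

Each of $M$ clients holds a score in $[0,1]$ and a binary label. Let $\pi$ be the fraction of positives. The input is \emph{balanced} if $\kappa\le\pi\le1-\kappa$ for a known constant $\kappa>0$. Let $X$ and $Y$ be the scores of a random positive and an independent random negative. Then
\[
\AUC=\Pr[X>Y]+\tfrac12\Pr[X=Y].
\]
Let $\lambda$ be either Lebesgue measure on $[0,1]$ or the uniform distribution on a grid of $L$ points with spacing $1/L$.

\begin{definition}
A \emph{spike} is a score held by more than a $\phi$ fraction of either class. The input is \emph{$(\phi,\ell)$-well-behaved} if, away from the spikes, $X$ and $Y$ have densities $f$ and $g$ with respect to $\lambda$ that are $\ell$-Lipschitz on every spike-free interval.
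\end{definition}

The Lebesgue case is the model in which CM carry out their integration. The grid case lets a finite data set satisfy the definition exactly.

\subsection{Privacy models}

In the Federated model the server sees exact sums of client vectors. Under DistDP it sees only noisy sums, which together must be $\epsilon$-differentially private. Under LocalDP each client's own messages must be private. As in CM, \emph{error} means expected absolute error. Put
\[
\sigma=0\ \ \text{(Federated)},\qquad \sigma=\frac1{\epsilon M}\ \ \text{(DistDP)},\qquad \sigma=\frac1{\epsilon\sqrt M}\ \ \text{(LocalDP)}.
\]
We take $\epsilon\le1$, since a larger constant can be replaced by 1. We also take $\sigma\le\frac12$, since otherwise CM's bounds are trivial.

\begin{fact}[Laplace mechanism; \citealp{DR}]\label{fact:mean}
If each client holds a vector of $\ell_1$ norm at most 1, the mean can be released $\epsilon$-privately with independent, centered coordinate errors of variance $O(\sigma^2)$.
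\end{fact}

The mechanism adds Laplace noise of scale $2/\epsilon$ to each coordinate. Under LocalDP it is added to every vector, and under DistDP it is added, in shares, to the sum.\footnote{For aggregation over the integers, use discrete Laplace noise with P\'olya shares \citep{Balle}. The only non-lattice value that we aggregate under DistDP is one scalar in $[-1,1]$. Rounding it to a multiple of $1/M$ costs at most $1/M\le\sigma$.} Each protocol below makes a constant number of releases and gives each an equal share of $\epsilon$. Privacy follows because these shares add up under adaptive composition \citep{DR}.

All the metrics are ratios, which we estimate by clipping.

\begin{fact}\label{fact:ratio}
Let $0\le A\le G$ and $G>0$. For any reals $\hat A,\hat G$, let $\hat r$ minimize $|r\hat G-\hat A|$ over $r\in[0,1]$. Then $G\,|\hat r-A/G|\le2\big(|\hat A-A|+|\hat G-G|\big)$.
\end{fact}

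\subsection{Score histograms}

Partition $[0,1]$ into $K$ intervals, or \emph{buckets}, numbered from left to right. Let $p_i$ and $n_i$ be the numbers of positives and negatives in bucket $i$, divided by $M$. CM's estimator is
\[
H=\frac{\beta(p,n)}{\pi(1-\pi)},\qquad \beta(p,n)=\sum_{i,j}W_{ij}\,p_in_j,\qquad W_{ij}=\mathbb I[i>j]+\tfrac12\mathbb I[i=j].
\]
Thus $H$ is the AUC obtained by treating scores in the same bucket as tied,\footnote{CM count a true tie as 0, and their proof accordingly counts 0 for a spike bucket. In their continuous model ties occur only at spikes, so this lowers AUC and $H$ equally. Our noise bounds hold for any diagonal weights $W_{ii}\in[0,1]$, so they cover that convention too.} and
\begin{equation}\label{eq:gap}
\AUC-H=\tfrac12\,\E\big[\sgn(X-Y)\,\mathbb I[X,Y\text{ share a bucket}]\big].
\end{equation}

Call the partition \emph{$w$-fine} if every spike is a bucket by itself and every bucket has width at most $w$. The histogram in CM's Theorem 5 is $1/B$-fine with $O(B)$ buckets: their proof isolates the spikes and adds cuts to limit the widths. Further cuts at the multiples of $w$, which use no data, make it $w$-fine with $K=O(B+1/w)$.

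As in CM's proofs, we analyze the estimators once the buckets have been fixed. Appendix~\ref{app:hist} shows how to find fine buckets privately.

\subsection{Summary of results}

Table~\ref{tab:results} lists the bounds. Each is at least as strong as the corresponding entry in CM's Table 1.

\begin{table}[h]
\centering
\caption{Error bounds proved here, up to constants, for $\ell=O(1)$. P/R/A stands for precision, recall and accuracy.}\label{tab:results}
\begin{tabular}{l|c|c|c}
 & Federated & DistDP & LocalDP\\ \hline
ROC AUC & $1/B^2$ & $1/(\epsilon M)$, two rounds & $h/(\epsilon\sqrt M)$\\
P/R/A, fixed classifier & $0$ & $1/(\epsilon M)$ & $1/(\epsilon\sqrt M)$\\
P/R/A, nearby threshold & $0$ & $(\epsilon M)^{-2/3}$ & $\epsilon^{-2/3}M^{-1/3}$\\
Calibration & $M^{-1/3}$ & $M^{-1/3}$ if $\epsilon\ge M^{-1/3}$ & $\epsilon^{-1/2}M^{-1/4}$
\end{tabular}
\end{table}

\section{Federated Computation of ROC AUC}\label{sec:auc}

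\subsection{Bucketing error for well-behaved distributions}

Suppose each bucket that is not a single point holds an $O(1/B)$ fraction of the negatives. Then \eqref{eq:gap} is $O(1/B)$, which is CM's worst-case bound. Smoothness gains a second factor, because the pairs $(x,y)$ and $(y,x)$ have opposite signs and nearly equal weights.

\begin{thm}[CM, Theorem 5]\label{thm:fed}
For a $(\phi,\ell)$-well-behaved input and any $w$-fine partition, $|\AUC-H|\le\ell w^2$. In particular, the Federated error on $(1/B,\Theta(1))$-well-behaved inputs is $O(1/B^2)$.
\end{thm}

The bound does not depend on the bucket masses, the class proportions or the size of the densities. The example behind Proposition~\ref{prop:lower} shows that the order $1/B^2$ is tight.

\subsection{AUC under DistDP}

Write the noisy histograms as $\hat p=p+\xi$ and $\hat n=n+\zeta$. By bilinearity,
\begin{equation}\label{eq:split}
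\beta(\hat p,\hat n)-\beta(p,n)=\beta(\xi,n)+\beta(p,\zeta)+\beta(\xi,\zeta).
\end{equation}
Once $\hat p$ and $\hat n$ are published, each client can compute its own estimated rank against the opposite class. A private average of these ranks cancels the first two terms.

\begin{thm}[the bound of CM, Theorem 6]\label{thm:dist}
For any balanced input and any $K$ buckets, a two-round protocol estimates $H$ with error $O(\sigma+K\sigma^2)$. Consequently, under DistDP the AUC of a balanced $(1/B,O(1))$-well-behaved input with $B=O(\epsilon M)$ can be estimated with error $O(1/(\epsilon M))$, and hence with error $O\big((\frac1\epsilon+\frac1B)\frac1M\big)$.
\end{thm}

CM's proof uses these hypotheses too: it invokes their Theorem 5, takes $B<M$, and treats $\epsilon$ as at least a constant. Under LocalDP the same protocol estimates $H$ with error $O(1/(\epsilon\sqrt M))$ whenever $K=O(\epsilon\sqrt M)$.

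The DistDP rate also holds for the AUC of an independent sample from class distributions with bounded densities off the spikes. Indeed, with $w=\sigma$ a pair shares a non-spike bucket with probability $O(\sigma)$, so \eqref{eq:gap} can replace Theorem~\ref{thm:fed}.

Some change to CM's estimator is necessary.

\begin{prop}\label{prop:lower}
Let $\epsilon=1$ and $M=2L^2$. There is an input with $\pi=\frac12$ such that the following holds for every divisor $B<L$ of $L$. The input is $(1/B,2)$-well-behaved, and the plug-in estimator $4\beta(\hat p,\hat n)$, with DistDP noise on each of $B$ equal-depth buckets, has error $\Omega(B^{-2}+\sqrt B/M)=\Omega(M^{-4/5})$.
\end{prop}

The factor $\sqrt B$ comes from the omitted covariances. CM's bucketing term $1/(BM)$ comes from applying the Lipschitz constant to unnormalized counts. Theorem~\ref{thm:fed} recovers that term when $\ell=O(B/M)$.

\subsection{AUC under LocalDP}

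Here the target allows a factor $h$, so one round suffices. A \emph{hierarchy} of height $h\ge1$ is a complete binary tree whose leaves are consecutive intervals of scores.

\begin{thm}[CM, Theorem 7]\label{thm:ldp}
Take any balanced input, and $K$ buckets that are unions of leaves of a hierarchy of height $h$. Under LocalDP, $H$ can be estimated in one round with error $O(h/(\epsilon\sqrt M))$:
\begin{itemize}
\item[($i$)] by CM's plug-in estimator, if $K=O(\epsilon\sqrt M/h)$;
\item[($ii$)] for every $K$, if the parties share public randomness.
\end{itemize}
\end{thm}

Part ($i$) is the claim argued in CM's proof, for the same range of $K$. The error relative to AUC has the same order in either of two cases: the input is well-behaved with $\ell=O(1)$ and the buckets are $\sqrt{h\sigma}$-fine, or the input is arbitrary and there are $\Theta(1/(h\sigma))$ equal-depth buckets.

Part ($ii$) needs no search for buckets. For $h$-bit scores, take the leaves as the buckets, so that $H=\AUC$. This gives the bound for arbitrary balanced data with private labels.

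\section{Federated Precision, Recall, Accuracy and Calibration}\label{sec:other}

CM's remaining bounds follow from Facts~\ref{fact:mean} and~\ref{fact:ratio} alone. For precision we assume, as they do, that a constant fraction of the examples is predicted positive.

\begin{thm}[CM, Lemma 2 and Theorem 3]\label{thm:pra}
On balanced inputs, the precision, recall and accuracy of a fixed classifier can be estimated with error $O(\sigma)$. Moreover, from one hierarchy of height at most $h$, any threshold query $T$ can be answered at some $T'$ with $|T-T'|\le2^{-h}+\sigma$, with error $O(\sigma^{2/3})$.
\end{thm}

For calibration, the examples are independent, and one with score $s$ is positive with probability $c(s)$. Let $S$ be a fresh score drawn from the average of the clients' score distributions. These distributions may differ and may be point masses. By the triangle inequality, $\E|\hat c(S)-c(S)|$ bounds the expected calibration error of $\hat c$ for every choice of evaluation bins.

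\begin{thm}[CM, Theorems 8 and 9]\label{thm:cal}
If $c$ is $O(1)$-Lipschitz between spikes, a $1/B$-fine histogram with $O(B)$ buckets yields $\hat c$ with
\[
\E|\hat c(S)-c(S)|=O\big(1/B+\sqrt{B/M}+B\sigma\big).
\]
\end{thm}

Taking $B=\lceil M^{1/3}\rceil$ gives $O(M^{-1/3})$ in the Federated model and $O(M^{-1/3}+\epsilon^{-1}M^{-2/3})$ under DistDP. Under LocalDP we have $\sqrt{B/M}\le B\sigma$, so $B=\lceil\sigma^{-1/2}\rceil$ gives $O(\epsilon^{-1/2}M^{-1/4})$.

\section{Concluding Remarks}

The AUC bounds rest on two properties of pairwise comparison: antisymmetry controls the bucketing error, and bilinearity controls the noise. Proposition~\ref{prop:lower} concerns only the plug-in estimator. It does not rule out a different one-round DistDP protocol with error $O(1/(\epsilon M))$.

\appendix
\section{Constructing score histograms}\label{app:hist}

If the spikes are absent or their locations are public, no data is needed: isolate them and cut at the multiples of $1/B$.

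Otherwise, suppose that the spikes (for $\phi=1/B$) lie among $2^h$ public candidates, such as the $h$-bit scores. In a preliminary round, estimate the frequency of every candidate by Fact~\ref{fact:mean}. Put $\delta=\kappa/B$, isolate the $\lceil2/\delta\rceil$ candidates with the largest estimates (all of them, if there are fewer), and cut as before. This gives $O(B)$ buckets.

Every spike has frequency above $\delta$. If all errors are below $\delta/4$, every spike has an estimate above $3\delta/4$. Any candidate with such an estimate has frequency above $\delta/2$, so there are fewer than $2/\delta$ of them. Hence all spikes are isolated.

With exact counts this always succeeds. In either private model, the Laplace moment generating function gives $\E e^{\pm Z/(4\sigma)}\le\frac43$ for each error $Z$. By Markov's inequality and a union bound, the failure probability is at most $3\cdot2^he^{-\delta/(16\sigma)}$. This is at most $3\sigma$ when
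\[
B\le\frac{\kappa}{16\sigma\,(h+\ln(1/\sigma))}.
\]
All final estimates lie in $[0,1]$, so in this range finding the buckets adds at most $3\sigma$ to the error.

\section{Proofs}\label{app:proofs}

\subsection{The three AUC bounds}

\begin{proof}[Proof of Theorem~\ref{thm:fed}]
Spike buckets contain only ties, so they contribute nothing to \eqref{eq:gap}. In the other buckets, group $(x,y)$ with $(y,x)$:
\begin{equation}\label{eq:swap}
\AUC-H=\frac12\iint_{\substack{y<x\\ \text{same bucket}}}\big(f(x)g(y)-f(y)g(x)\big)\,d\lambda(x)\,d\lambda(y).
\end{equation}
The integrand equals $(f(x)-f(y))g(y)-f(y)(g(x)-g(y))$, so its absolute value is at most $\ell w\,(f(y)+g(y))$. For each $y$, the variable $x$ lies in $(y,y+w]$, which has measure at most $w$. Since $\int(f+g)\,d\lambda\le2$, we get $|\AUC-H|\le\ell w^2$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:ratio}]
On $[0,1]$ the functions $|rG-A|$ and $|r\hat G-\hat A|$ differ by at most $e=|\hat A-A|+|\hat G-G|$. The first vanishes at $A/G$. So the second is at most $e$ at $\hat r$, and the first is at most $2e$ there.
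\end{proof}

In the private protocols we estimate $\pi$ by Fact~\ref{fact:mean} during the first round and clip it to $[0,1]$. This gives $\pi(1-\pi)$ with error $O(\sigma)$. By Fact~\ref{fact:ratio} and balance, it remains to estimate $\beta(p,n)$. Below, $e_i$ is the $i$th unit vector.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
In round one, publish $\hat p$ and $\hat n$ using Fact~\ref{fact:mean}. In round two, a client in bucket $i$ computes $\beta(e_i,\hat n)$ if it is positive and $\beta(\hat p,e_i)$ if it is negative. These values have mean $z=\beta(p,\hat n)+\beta(\hat p,n)$, and by \eqref{eq:split},
\[
z-\beta(\hat p,\hat n)=\beta(p,n)-\beta(\xi,\zeta).
\]
The values are bounded in magnitude by the public number $R=1+\|\hat p\|_1+\|\hat n\|_1$. Applying Fact~\ref{fact:mean} after dividing by $R$ gives an estimate $\hat z$ with error $O(\sigma\,\E R)=O(\sigma+K\sigma^2)$. The first-round errors are independent and centered, so
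\[
\E\,\beta(\xi,\zeta)^2=\sum_{i,j}W_{ij}^2\,\E\xi_i^2\,\E\zeta_j^2=O(K^2\sigma^4).
\]
Hence $\hat z-\beta(\hat p,\hat n)$ estimates $\beta(p,n)$ with error $O(\sigma+K\sigma^2)$.

For the second claim, refine the buckets to be $\sqrt\sigma$-fine. Then $K=O(B+\sigma^{-1/2})=O(1/\sigma)$, and Theorem~\ref{thm:fed} gives $|\AUC-H|\le\ell\sigma$. The total error is $O(\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}($i$)]
We use the hierarchy with level sampling \citep{CKS}. Each client picks a uniform level in $\{1,\dots,h\}$. It reports that level and a noisy indicator vector of its pair (label, node at that level). A prefix of the leaves is a disjoint union of at most two nodes per level. Multiplying the reported entries for these nodes by $h$ and adding them estimates the client's contribution to the prefix without bias, with variance $O(h^2/\epsilon^2)$. Average over clients, and let $\hat p_i,\hat n_i$ be differences of consecutive prefix estimates. By telescoping, every sum of consecutive entries of $\xi$ or of $\zeta$ has root mean square at most $\tau=O(h\sigma)$. We use nothing else about the noise, so CM's unary encoding serves equally well.

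Each $\beta(e_i,\zeta)$ and each $\beta(\xi,e_j)$ is a convex combination of two such sums, so it also has root mean square at most $\tau$. By \eqref{eq:split} and Cauchy--Schwarz, the error of $\beta(\hat p,\hat n)$ is at most
\[
\sum_jn_j\,\E|\beta(\xi,e_j)|+\sum_ip_i\,\E|\beta(e_i,\zeta)|+\sum_i\E|\xi_i\,\beta(e_i,\zeta)|\le\tau+K\tau^2=O(h\sigma).\qedhere
\]
\end{proof}

\subsection{Complements to the AUC bounds}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}($ii$)]
Index the buckets in order by $h$-bit strings, and let $i_{\le k}$ be the first $k$ bits of $i$. Draw $k$ uniformly from $\{0,\dots,h\}$, and draw independent uniform signs $r(\cdot)$ for the strings of length $k$. Set
\[
a(i)=r(i_{\le k})\,i_{k+1},\qquad b(j)=r(j_{\le k})\,(1-j_{k+1})\qquad\text{if }k<h,
\]
and $a(i)=r(i)W_{ii}$, $b(j)=r(j)$ if $k=h$. The first differing bit decides whether $i>j$, so $(h+1)\,\E\,a(i)b(j)=W_{ij}$.

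Publicly draw $d=\lceil\sigma^{-2}\rceil$ independent copies $(a_t,b_t)$. Put $u_t=\sum_ia_t(i)p_i$ and $v_t=\sum_jb_t(j)n_j$. Each is a mean of client values in $[-1,1]$. So $(h+1)\langle u,v\rangle/d$ has expectation $\beta(p,n)$ and standard deviation at most $(h+1)/\sqrt d$.

Now fix the public randomness. To estimate $u$, each client picks a uniform $t$ and reports $t$ together with its $t$th value plus Laplace noise. The server multiplies that noisy value by $d\,e_t$ and averages over clients. Each summand has a diagonal second-moment matrix with entries $O(d/\epsilon^2)$. So $\hat u-u$ is centered, and its covariance has operator norm $O(d\sigma^2)=O(1)$. Estimate $v$ in the same way, independently. The three terms $\langle\hat u-u,v\rangle$, $\langle u,\hat v-v\rangle$ and $\langle\hat u-u,\hat v-v\rangle$ then each have second moment $O(d)$. Hence $(h+1)\langle\hat u,\hat v\rangle/d$ has error $O(h/\sqrt d)=O(h\sigma)$.
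\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $t=1,\dots,L$, place $2t-1$ positives and $2L-2t+1$ negatives at $(t-\frac12)/L$. The grid densities are $f(x)=2x$ and $g(x)=2(1-x)$. There are no spikes, since each class mass is below $2/L\le1/B$. Equal-depth buckets contain $m=L/B$ grid points each. The integrand in \eqref{eq:swap} is $4(x-y)$, so
\[
\AUC-H=\frac{2B}{L^3}\cdot\frac{m^3-m}6=\frac13\Big(\frac1{B^2}-\frac1{L^2}\Big)\ge\frac1{4B^2}.
\]
The estimator has mean $H$, so its error is at least $1/(4B^2)$. (Counting ties as 0 changes AUC by at most $1/(2L)$, so the failure for fixed $B$ and large $M$ persists under that convention.)

Given $\xi$, the estimator has mean $H+4\beta(\xi,n)$, which is distributed symmetrically about $H$. So its error is also at least $4\,\E|\sum_ia_i\xi_i|$, where $a_i=\beta(e_i,n)$. The $n_j$ decrease and sum to $\frac12$, so $a_i\ge(2i-1)/(4B)$ and $\|a\|_2=\Omega(\sqrt B)$. Khintchine's inequality states that $\E|\sum_i\pm a_i|=\Omega(\|a\|_2)$ for independent uniform signs. Conditioning on the signs of the $\xi_i$ and applying Jensen's inequality therefore gives
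\[
\E\Big|\sum_ia_i\xi_i\Big|\ge\E|\xi_1|\cdot\E\Big|\sum_i\pm a_i\Big|=\Omega(\sqrt B/M).
\]
Finally, $\max(B^{-2},\sqrt B/M)\ge M^{-4/5}$.
\end{proof}

\subsection{The other metrics}

\begin{proof}[Proof of Theorem~\ref{thm:pra}]
Each metric is a ratio of sums of entries of the normalized confusion matrix, with denominator $\Omega(1)$. By Fact~\ref{fact:ratio} it suffices to estimate those entries. For a fixed classifier, Fact~\ref{fact:mean} does so directly.

For threshold queries, let $k=\min(h,\lceil\log_2(1/\sigma)\rceil)$, with $k=h$ if $\sigma=0$. Use dyadic intervals that are closed on the right, with the first at each level also containing 0. A client's indicator vector of (label, interval) over levels $1,\dots,k$ has $\ell_1$ norm $k$. So Fact~\ref{fact:mean} gives all these frequencies with independent errors of variance $O(k^2\sigma^2)$. Round $T$ up to a positive multiple $T'$ of $2^{-k}$, which moves it by at most $2^{-k}\le2^{-h}+\sigma$. Each confusion entry at $T'$ is a sum of $O(k)$ frequencies, and so has error $O(k^{3/2}\sigma)=O(\sigma^{2/3})$.
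\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Let $a_i=\E p_i$ and $m_i=\E(p_i+n_i)$, so that $S$ falls in bucket $i$ with probability $m_i$. If $m_i>0$, then $a_i/m_i$ is an average of $c$ over that bucket, and so is within $O(1/B)$ of $c$ throughout it. On bucket $i$, let $\hat c$ take the value $\hat c_i$ given by Fact~\ref{fact:ratio} with $\hat A=\hat p_i$ and $\hat G=\hat p_i+\hat n_i$. By independence, $p_i$ and $p_i+n_i$ have variance at most $m_i/M$. Therefore
\[
m_i\,\E|\hat c_i-a_i/m_i|=O\big(\sqrt{m_i/M}+\sigma\big).
\]
Sum over the $O(B)$ buckets, using $\sum_i\sqrt{m_i}=O(\sqrt B)$.
\end{proof}

\end{document}
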